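# Real poles of Fourier and Hermite series estimates of regression functions

Claude

*Autonomous unpublished manuscript*

## Summary

The Fourier and Hermite series estimates of a regression, computed from $n$ observations of $(X,Y)$, are ratios of trigonometric or algebraic polynomials of degree $N$. We ask how many real poles they have and where these lie, assuming that $X$ has a density $f$ and that $Y$ given $X$ has no atoms.

For the Fourier estimate we find the least possible number of poles when the observations lie in an arc. It is of order $N$ if the arc is shorter than $\pi$, and zero otherwise. If $N\to\infty$, $N/n\to0$ and $f>0$ almost everywhere on its support, poles fill the gaps of the support with asymptotic density $N/\pi$. For a positive periodic Hölder density they disappear at a sharp threshold, which is $n\approx2.886\,N\log N$ in the uniform case.

For the Hermite estimate with $N\sim n^{1/s}$ and $\mathrm E|X|^s<\infty$, all but $o(N)$ poles are real and they obey the semicircle law, in probability. For $s\ge2$ no lower moment ensures this law. If $X$ is normal and $s>1$, the pole nearest to the mean lies about $(\log n)^{1/2}$ standard deviations away, with Gumbel fluctuations.

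*Key words and phrases:* Regression function, Fourier series, Hermite series, real zeros, semicircle law.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X$ has a density $f$. Greblicki and Pawlak [10] estimate $m(x)=\mathrm E\{Y|X=x\}$ by $\hat m=\hat g/\hat f$, where
$$\hat g(x)=n^{-1}\sum_{j=1}^nY_j\varphi_N(x,X_j),\qquad \hat f(x)=n^{-1}\sum_{j=1}^n\varphi_N(x,X_j),$$
and $\varphi_N$ is the Dirichlet or the Hermite kernel of order $N=N(n)$. Their theorems concern one point $x$ at a time. Both kernels change sign, so the curve $\hat m$ may have real poles. In this paper we count and locate them.

Let $Z_n(I)$ be the number of distinct real zeros of $\hat f$ in $I$, and $Z_n$ their total number (per period in the Fourier case). We assume throughout that $n\ge2$ and that the conditional law of $Y$ given $X$ has no atoms. Then *the real zeros of $\hat f$ are almost surely the real poles of $\hat m$*. Indeed, $\varphi_N(\cdot,X_1)$ and $\varphi_N(\cdot,X_2)$ almost surely have no common zero. Hence, given the $X_j$, the value of $\hat g$ at each zero of $\hat f$ has a continuous law.

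Negative values of density estimates, and ways to remove them, were studied by Gajek [9] as well as Hall and Murison [11]. To our knowledge the zeros of $\hat f$ have not been counted. For independent centered Gaussian coefficients, the expected fraction of real zeros tends to $1/\sqrt3$, see Dunnage [6] for the trigonometric system and Pritsker and Xie [15] for the Hermite one. The closest result known to us is that of Angst, Pautrel and Poly [1] on stationary centered Gaussian coefficients. Under regularity conditions, their count is $N/(\pi\sqrt2)$ per unit length where the spectral density vanishes and $N/(\pi\sqrt3)$ elsewhere. The coefficients of $\hat f$ are neither centered nor Gaussian, and the answers turn out to be different.

Our results show, in particular, that the Corollary of [10] on the integrated squared error does not hold as stated. It fails for the Hermite estimate under a normal density, the case for which [10] recommends that estimate.

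Below, $C$ and $c$ are positive constants independent of $n$, and "w.h.p." means "with probability tending to one".

## 2. Trigonometric series estimate

In Sections 2–4 we regard $[-\pi,\pi]$ as a circle and take $\varphi_N(x,y)=D_N(x-y)$, where
$$D_N(x)=\frac{\sin (N+1/2)x}{2\pi\sin(x/2)} .$$
The first theorem involves no probability. Its lower bound combines quadrature, as in the Chebyshev–Markov–Stieltjes inequalities (Szegö [17]), with the Sturm–Hurwitz argument on sign changes (see Eremenko and Novikov [8]).

THEOREM 1. *Fix $N\ge1$ and an open arc of length $L\le 2\pi$. The least value of $Z_n$, over all $n$ and all $X_1,\dots,X_n$ in the arc, is*
$$\max\{0,\ 2N+2-2\lceil(2N+1)L/2\pi\rceil\}.$$

PROOF. Let $M=2N+1$, $\kappa=\lceil ML/2\pi\rceil$ and $t_k=t_0+2\pi k/M$. Choose $t_0$ so that the sample lies in $(t_0,t_\kappa)$ and no $t_k$ is an observation or a zero of $\hat f$. For every trigonometric polynomial $T$ of degree at most $N$,
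$$\frac{2\pi}M\sum_{k=0}^{2N}\hat f(t_k)T(t_k)=\int\hat fT=\frac1n\sum_jT(X_j).$$
So the measure $n^{-1}\sum\delta_{X_j}-(2\pi/M)\sum\hat f(t_k)\delta_{t_k}$ annihilates all such $T$. Its masses, read round the circle, change sign at least $2N+2$ times. Otherwise a product of an even number, at most $2N$, of factors $\sin((x-z)/2)$ would match their signs.

Each of the $\kappa$ cells $[t_k,t_{k+1}]$ covering the sample accounts for at most two changes. A change in any other cell gives a zero of $\hat f$ inside it. Thus $Z_n\ge2N+2-2\kappa$.

Conversely, let $r=\min(\kappa-1,N)$ and choose $t_0$ so that $t_0,\dots,t_r$ lie in the arc. The polynomial
$$P(x)=\prod_{k=r+1}^{2N}\sin\frac{x-t_k}2\prod_{k=r+1}^{2r}\sin\frac{x-t_k}2$$
has degree $N$, vanishes at $t_{r+1},\dots,t_{2N}$, and has no zero in $[t_0,t_r]$. After multiplication by a constant it therefore equals $\sum_{i=0}^rp_iD_N(x-t_i)$, with $p_i>0$ and $\sum p_i=1$. It has $2N-2r$ simple and $r$ double zeros.

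Replace $t_i$ by $t_i+\varepsilon c_i$, $1\le i\le r$, in this sum. The matrix
$$D_N'(t_k-t_i)=\frac{(-1)^{k-i}M}{4\pi\sin((t_k-t_i)/2)},\qquad r<k\le2r,\quad1\le i\le r,$$
equals the Cauchy matrix $1/(e^{\mathrm it_k}-e^{\mathrm it_i})$ up to nonzero row and column factors, so it is invertible. Choose the $c_i$ so that, at each double zero $t_k$, the derivative of the sum with respect to $\varepsilon$ is $P''(t_k)$. For small $\varepsilon>0$ the double zeros disappear. Exactly $2N-2r$ real zeros remain, all simple. This persists when the $p_i$ are replaced by nearby rationals, which gives the required sample. ∎

Thus for $L<\pi$ every sample gives at least $2N(1-L/\pi)-1$ zeros, whereas for $L\ge\pi$ some samples give none.

## 3. Number of poles of trigonometric series estimate

We shall use three standard facts. The first follows from Jensen's formula. For the other two see Petrov [14]; in them $\bar\xi$ is the mean of $n$ independent copies of $\xi$.

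(A) If $F$ is analytic and $|F|\le M$ in a fixed complex neighborhood of a compact interval $J$, then for any $x\in J$ it has at most $C\log(M/|F(x)|)$ zeros in $J$.

(B) (Kolmogorov–Rogozin) If $\mathrm P\{\xi\ge1/2\}\ge1/4$ and $\mathrm P\{\xi\le-1/2\}\ge1/4$, then $\mathrm P\{|\bar\xi|\le t\}\le C(tn^{1/2}+n^{-1/2})$.

(C) (Bernstein) If $|\xi|\le b$ and $\operatorname{var}\xi\le v$, then $\mathrm P\{|\bar\xi-\mathrm E\xi|>t\}\le2\exp\{-nt^2/(2v+2bt)\}$.

Let $S$ be the closed support of $X$ on the circle. The first step of the next proof uses the idea of Beurling's gap theorem, see Koosis [12]. The last step is a local form of the principle of Erdős and Turán [7].

LEMMA 1. *If $N\to\infty$ and $J$ is a closed arc disjoint from $S$, then $Z_n(J)/N\to|J|/\pi$ in probability.*

PROOF. After a rotation, $J=[-a,a]$ and $X\in[b,2\pi-b]$, where $a<b$. Let $J'\subset(-b,b)$ be any compact interval of positive length. Put $\nu=N+1/2$ and
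$$G_\nu(z)=\mathrm E\{e^{i\nu X}/\sin((X-z)/2)\}.$$
Let $\alpha_\nu$ be the maximum of $|G_\nu|$ on the middle third of $J'$. We claim that
$$\log\alpha_\nu=o(\nu).\tag1$$

The $G_\nu$ are analytic and locally uniformly bounded on the connected complement of $[b,2\pi-b]+2\pi\mathbb Z$. If (1) fails, then $\alpha_\nu\le e^{-c\nu}$ for infinitely many $\nu$. By the two-constants theorem, $|G_\nu|\le Ce^{-c'\nu}$ for these $\nu$ on the boundary $\Gamma$ of the rectangle $0\le\operatorname{Re}z\le2\pi$, $|\operatorname{Im}z|\le1$. Let $\chi(t)=\mathrm Ee^{itX}$. By residues, for real $\tau$,
$$4\pi|\chi(\nu+\tau)|=\Big|\oint_\Gamma G_\nu(z)e^{i\tau z}dz\Big|\le Ce^{|\tau|-c'\nu}.$$
Integrating over $|\tau|\le c'\nu/2$ for infinitely many $\nu$, we get $\int|\log|\chi(t)||(1+t^2)^{-1}dt=\infty$. This is impossible for a nonzero entire function of exponential type bounded on the real line, see [12], Chapter III. So (1) holds.

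Let the maximum be attained at $x_n$, and choose $\vartheta$ with $\operatorname{Im}\{e^{-i\vartheta}G_\nu(x_n)\}=\alpha_\nu$. Put
$$B(z)=\frac1n\sum_j\frac{\sin(\nu X_j-\vartheta)}{\sin((X_j-z)/2)},\qquad t_k=\frac{\vartheta+k\pi}\nu .$$
Then $\mathrm EB(x_n)=\alpha_\nu$ and $2\pi\hat f(t_k)=(-1)^kB(t_k)$. At $z=x_n$ the denominators lie in $[c,1]$, and $\nu X$ is asymptotically uniform modulo $2\pi$. By (B) and Chebyshev's inequality,
$$\mathrm P\{|B(x_n)|\le\alpha_\nu/N\}\le C\min\{n^{1/2}\alpha_\nu/N+n^{-1/2},\ (n\alpha_\nu^2)^{-1}\}\to0,$$
where the first bound is used if $n\alpha_\nu^2\le N$ and the second otherwise. Hence $|B(x_n)|\ge e^{-o(N)}$ w.h.p. By (A), $B$ then has $o(N)$ zeros in $J'$, and so $Z_n(J')\ge N|J'|/\pi-o(N)$. This is the lower bound.

For the upper bound, interpolate $B$ at $l=\lfloor\varepsilon N\rfloor$ consecutive points $t_k$ surrounding $x_n$. For small $\varepsilon$ they lie in $J'$. The Lebesgue constant is at most $2^l$, and Cauchy's estimate of the remainder gives
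$$|B(x_n)|\le2^l\max|B(t_k)|+C(C\varepsilon)^l .$$
Thus, for every small $\varepsilon>0$, $J'$ contains w.h.p. a point where $|\hat f|\ge e^{-\varepsilon N}$.

Take $0<r<b-a$, divide $[-a-r,a+r]$ into intervals of length $\delta$, and choose such a point $y_i$ in each. Since $|\hat f(z)|\le Ne^{N|\operatorname{Im}z|}$, Jensen's formula gives
$$\sum_{\hat f(z)=0}\log^+\frac r{|z-y_i|}\le\frac{2rN}\pi+\varepsilon N+\log N .$$
Multiply by $\delta$ and sum over $i$. As $\int\log^+(r/|y|)dy=2r$, each zero in $J$ contributes at least $2r-\varepsilon$ when $\delta$ is small. So w.h.p.
$$(2r-\varepsilon)Z_n(J)\le(|J|+2r)(2r/\pi+2\varepsilon)N.$$
Let $\varepsilon\to0$ and then $r\to0$. ∎

THEOREM 2. *Let $f>0$ almost everywhere on $S$. If*
$$N\to\infty\quad\text{and}\quad N/n\to0,\tag2$$
*then $Z_n(I)/N\to|I\setminus S|/\pi$ in probability for every arc $I$.*

PROOF. Let $H$ be the closed set of points $x$ at which $|\hat f^{(k)}(x)|\le(2N)^k|\hat f(x)|$ for all $k\ge1$. For $x\in H$, Taylor's formula gives $\hat f(x)\ne0$ and $|\hat f(x+z)|\le|\hat f(x)|e^{2N|z|}$. By Jensen's formula at most $2eNr$ zeros lie within distance $r$ of $x$. If an arc $I$ meets $H$, every component of $I\setminus H$ has an end in $H$. Therefore
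$$Z_n(I)\le2eN|I\setminus H|.\tag3$$

Write $\|h\|=\int|h|^{1/2}$, which is subadditive. By Kolmogorov's theorem $\|\mathrm E\hat f-f\|\to0$, see Zygmund ([18], Section VII.6). Also $\mathrm E\int(\hat f-\mathrm E\hat f)^2\le N/n$. Hence $\mathrm E\|\hat f-f\|\to0$.

Arestov [2] proved that $\|T'\|\le N^{1/2}\|T\|$ for trigonometric polynomials of degree $N$. So, for any fixed trigonometric polynomial $p$,
$$\sum_{k\ge1}\|(2N)^{-k}\hat f^{(k)}\|\le3\|\hat f-p\|+o(1).$$
Since $\|f-p\|$ can be made arbitrarily small, the left side tends to zero in mean. As $f>0$ almost everywhere on $S$, it follows that $|S\setminus H|\to0$ in probability.

Choose finitely many closed arcs, in distinct components of the complement of $S$, with total length at least $2\pi-|S|-\varepsilon$. Each remaining arc (the whole circle, if none was chosen) meets $S$ in a set of positive measure, and so meets $H$ w.h.p. By (3) the remaining arcs contain at most $2eN(\varepsilon+|S\setminus H|)$ zeros. Lemma 1 applies to the chosen arcs and their subarcs, and $\varepsilon$ is arbitrary. ∎

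## 4. Threshold for Fourier series estimate

For a positive density, Theorem 2 says only that $Z_n=o(N)$. To go further, put $K(u)=(\sin u)/u$ and
$$\psi(t)=t-\frac1\pi\int_{-\infty}^\infty\{e^{-tK(u)}-1+tK(u)\}du,\qquad\theta=\max_t\psi(t).$$
The function $\psi$ is smooth and concave, with $\psi(0)=0$ and $\psi'(0)=1$. Since $K$ takes negative values, $\psi(t)/t\to-\infty$ as $t\to\infty$. So the maximum is attained at some $t_*>0$. Numerically $\theta\approx0.6930$.

The next theorem is a law of Erdős–Rényi type. For such laws for local increments of the empirical process see Deheuvels and Mason [4]. Here the kernel is not integrable, so distant observations must also be controlled.

THEOREM 3. *Let $f$ be positive and Hölder continuous on the circle, with minimum $f_*$. Let (2) hold and let*
$$\frac{\pi\theta f_*\,n}{N\log N}\to\beta\in[0,\infty].$$
*If $\beta>1$, then $\min\hat f>\varepsilon$ w.h.p. for some $\varepsilon>0$, so that $Z_n=0$ w.h.p. If $\beta<1$, then $\log Z_n/\log N\to1-\beta$ in probability.*

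PROOF. Put $\lambda=\pi n/N$ and $K_N(u)=(\pi/N)D_N(u/N)$, so that $\lambda\hat f(x)=\sum_jK_N(N(x-X_j))$. We have $K_N\to K$, $|K_N(u)|\le C/(1+|u|)$ for $|u|\le\pi N$, and $\mathrm E\hat f\to f$ uniformly. By dominated convergence, for fixed $t$ and uniformly in $x$,
$$\begin{aligned}\log\mathrm Ee^{-t\lambda\hat f(x)}&\le-t\lambda\mathrm E\hat f(x)+\frac\lambda\pi\int_{-\pi N}^{\pi N}\{e^{-tK_N(u)}-1+tK_N(u)\}f(x-u/N)du\\&=-\lambda\{f(x)\psi(t)+o(1)\}.\end{aligned}\tag4$$

*Upper bound.* Fix $\beta'<\beta$ and $\eta>0$. Taking $t=t_*$ in (4), we find $\varepsilon\in(0,1/(4\pi))$ such that $\mathrm P\{\hat f(x)\le2\varepsilon\}\le N^{-\beta'}$ for all $x$ and large $n$. Take a grid of $\lceil N^{1+\eta}\rceil$ equally spaced points, and call a grid point *low* if $\hat f\le2\varepsilon$ there. The expected number of low points is at most $2N^{1+\eta-\beta'}$.

By (C), w.h.p. $|\hat f|\le\log^2N$ on the grid. Since $\max|\hat f'|\le N\max|\hat f|$, it follows that $\max|\hat f|\le2\log^2N$ and that $\hat f$ varies by $o(1)$ on each cell. If $\beta>1$, choose $\beta'>1+\eta$. Then w.h.p. no point is low, and $\min\hat f>\varepsilon$.

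In general, both ends of a cell containing a zero are low. Not all points are low, because the mean of $\hat f$ over the grid is $1/(2\pi)$. A maximal run of $q$ low points lies within $r=2\pi qN^{-1-\eta}$ of a point where $\hat f>2\varepsilon$. By Jensen's formula it spans at most
$$\log(\max|\hat f|/2\varepsilon)+eNr\le q\log N$$
zeros. Hence $Z_n\le N^{1-\beta'+2\eta}$ w.h.p.

*Lower bound.* Let $\beta<1$, $0<3\eta<1-\beta$ and $f(x_0)=f_*$. Put $h=N^{\eta-1}$ and
$$x_i=x_0+2ih,\qquad W_i=[x_i-h,x_i+h),\qquad1\le i\le2\lfloor N^{1-2\eta}\rfloor .$$
Write $\hat f(x_i)=U_i+V_i$, where $U_i$ comes from the observations in $W_i$. Since $\int_{-h}^hD_N\to1$, $\int|D_N|=O(\log N)$ and $f$ is Hölder, we have $\mathrm EU_i\to f_*$ and $\mathrm EV_i\to0$ uniformly in $i$. The variables averaged in $V_i$ have size and variance $O(1/h)$, and $nh\ge N^\eta$. So (C) gives $\max|V_i|\to0$ in probability.

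The union of the $W_i$ has probability $p=O(N^{-\eta})$. The binomial law with parameters $n,p$ is within $p$ of the Poisson law with mean $np$ in total variation, see Barbour and Hall [3]. We may therefore replace the sample in this union by a Poisson process of intensity $nf$. The $U_i$ are then independent, and the calculation in (4) gives
$$\lambda^{-1}\log\mathrm Ee^{-t\lambda U_i}\to-f_*\psi(t)$$
for all real $t$, uniformly in $i$. The limit is finite and differentiable. The Gärtner–Ellis theorem (Dembo and Zeitouni [5], Section 2.3), applied to the least favorable $i=i(n)$, yields
$$\liminf\lambda^{-1}\log\min_i\mathrm P\{U_i<-\varepsilon\}\ge-\sup_t\{2\varepsilon t+f_*\psi(t)\}.$$
The right side tends to $-f_*\theta$ as $\varepsilon\to0$. Also $\min_i\mathrm P\{U_i>\varepsilon\}\to1$ for $\varepsilon<f_*$.

So for small $\varepsilon$ the independent events $\{U_{2i-1}<-\varepsilon,\ U_{2i}>\varepsilon\}$ have probabilities at least $N^{-\beta-\eta}$. W.h.p. at least $N^{1-\beta-3\eta}/2$ of them occur, and each gives a zero in $(x_{2i-1},x_{2i})$. ∎

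For the uniform density the threshold is $n=(2/\theta)N\log N$. We do not treat the boundary case $\beta=1$.

## 5. Hermite series estimate

Now $X$ is real valued and $\varphi_N(x,y)=d_N(x,y)=\sum_{k=0}^Nh_k(x)h_k(y)$. Here $h_k$ are the orthonormal Hermite functions with positive leading coefficients. They satisfy $|h_k|\le1$ and $|h_k'|\le(2k+2)^{1/2}$. Put $\mu=(2N+2)^{1/2}$, and define smooth functions $A>0$ and $\phi$ by
$$Ae^{i\phi}=v+iu=(\pi\mu/2)^{1/2}(h_N+ih_{N+1}).$$
The Christoffel–Darboux formula [17] becomes
$$\pi d_N(x,y)=A(x)A(y)\frac{\sin(\phi(x)-\phi(y))}{x-y}.\tag5$$

LEMMA 2. *Let $N\to\infty$.*

(i) *$|\phi'(x)-\mu|\le|x|$, and $\phi(X)$ is asymptotically uniform modulo $2\pi$.*

(ii) *$A^2(x)$, $|d_N(x,y)|$ and $\int d_N^2(x,y)dy$ are everywhere at most $C\mu$.*

(iii) *$A^2(x)\le C/(1-|x|/\mu)$ for $|x|<\mu$, and $A\to1$ uniformly on any range $|x|=o(\mu)$.*

PROOF. The Hermite recurrences give $u'=\mu v-xu$ and $v'=xv-\mu u$. Hence $\phi'=\mu-x\sin2\phi$. For an integer $k\ne0$, the integral of $e^{ik\phi}$ over a fixed interval is therefore $O(1/\mu)$. Approximating $f$ by step functions, we get (i).

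Let $W(x)=\pi d_N(x,x)=A^2\phi'=\mu A^2-2xuv$. Then $W'=-2uv$, so $\int|W'|\le\pi\mu$. Since $h_{2k}^2(0)=\pi^{-1/2}4^{-k}\binom{2k}k$, we have $W(0)/\mu=A^2(0)\to1$. Thus $W\le C\mu$. With the Cauchy–Schwarz inequality and $|h_k|\le1$, this gives (ii) and the bound in (iii). Finally, $|W'|\le A^2\le C$ for $|x|\le\mu/2$, so $A^2(x)=A^2(0)+O(|x|/\mu)$ there. ∎

LEMMA 3. *Let $N\le n$ and let $\Lambda$ be a Borel set, which may depend on $n$. Let $\Delta(x)$ be the part of $\hat f(x)$ due to observations in $\Lambda$, minus its mean, and let $V(x)=\int_\Lambda d_N^2(x,y)f(y)dy$. Then w.h.p., for all $|x|\le\mu$,*
$$|\Delta(x)|\le C\{(V(x)\log n/n)^{1/2}+\mu\log n/n\}.$$

PROOF. Apply (C) and Lemma 2(ii) on a grid of mesh $n^{-3}$. The bound extends to all $|x|\le\mu$, because $\Delta$ and $V^{1/2}$ have Lipschitz constants $O(n^{3/2})$. ∎

Let $\omega$ be the semicircle law, with density $(2/\pi)(1-t^2)^{1/2}$ on $[-1,1]$. It is the limit distribution of the zeros of $h_{N+1}$ divided by $\mu$, see Saff and Totik [16].

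THEOREM 4. *If $N/\log n\to\infty$ and*
$$n^{1/2}\,\mathrm P\{|X|>\varepsilon N^{1/2}\}\to0\quad\text{for all }\varepsilon>0,\tag6$$
*then, for every interval $I$,*
$$Z_n(\mu I)/N\to\omega(I)\quad\text{in probability}.\tag7$$
*In particular, (7) holds if $N\sim n^{1/s}$ and $\mathrm E|X|^s<\infty$. For such $N$, with $s\ge2$, and any $0<q<s$, there is a density with $\mathrm E|X|^q<\infty$ for which (7) fails.*

PROOF. Since $Z_n\le N$, it suffices to prove the lower bound in (7) for compact intervals $J$ inside $(0,1)$ or $(-1,0)$. By symmetry take $J\subset(0,1)$. Let $J'\subset(0,1)$ be a compact interval containing $J$ in its interior.

For $\vartheta\in[0,\pi)$, call $t_k\in\mu J$ a *node* if $\phi(t_k)=\vartheta+k\pi$. The function $\phi$ increases on $\mu J$, and $\vartheta=0$ gives the zeros of $h_{N+1}$. So there are $N\omega(J)+o(N)$ nodes. By (5),
$$\pi\hat f(t_k)=(-1)^kA(t_k)\{B_0(t_k)+B_1(t_k)\},$$
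where
$$B_0(t)+B_1(t)=\frac1n\sum_j\frac{A(X_j)\sin(\vartheta-\phi(X_j))}{t-X_j}$$
and $B_1$ collects the terms with $X_j\in\mu J'$.

For $t\in\mu J$ and $X_j$ in a fixed bounded set, the variable averaged in $tB_0(t)$ is $\sin(\vartheta-\phi(X_j))+o(1)$. By Lemma 2(i) and (B), uniformly in $t$, $\vartheta$ and $\delta>0$,
$$\mathrm P\{|B_0(t)|\le\delta/(\mu n^{1/2})\}\le C(\delta+n^{-1/2}).\tag8$$
By Lemma 2(ii), $B_0(\mu z)$ is analytic and bounded by $C$ in a fixed neighborhood of $J$. Use (8) at one point with $\delta=n^{-1/2}$, and then (A). We find that w.h.p. $B_0$ has $O(\log(nN))=o(N)$ zeros in $\mu J$.

Now fix $\delta$ and put $y=\delta/(\mu n^{1/2})$. For every $\vartheta$ we have $|B_1|\le y$ on $\mu J$ outside the set
$$F=\Big\{t\in\mu J:\ \Big|\frac1n\sum_{X_j\in\mu J'}\frac{A(X_j)e^{-i\phi(X_j)}}{t-X_j}\Big|>y\Big\}.$$
The inequality of Loomis [13] states that the set where $|\sum c_j/(t-x_j)|>y$ has measure at most $C\sum|c_j|/y$. By Lemma 2(iii) and (6), it gives $\mathrm E|F|=o(\mu)$. The number of nodes in $F$, averaged over $\vartheta$, is $\pi^{-1}\int_F\phi'\le\mu|F|$. So for some nonrandom $\vartheta=\vartheta(n)$ its expectation is $o(N)$.

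By this and (8), the expected number of nodes at which $|B_0|\le|B_1|$ is at most $(C\delta+o(1))N$. Two consecutive nodes enclose a zero of $\hat f$ unless one of them is of this kind or $B_0$ vanishes between them. Hence
$$\mathrm E\{N\omega(J)-Z_n(\mu J)\}^+\le(C\delta+o(1))N.$$
As $\delta$ is arbitrary, (7) follows. If $N\sim n^{1/s}$, then $\mathrm E|X|^s<\infty$ implies (6).

For the last assertion fix $q<\alpha<s$. Choose sample sizes $n_j$ whose values $\mu_j$ of $\mu$ satisfy $\mu_{j+1}\ge e^{\mu_j}$. Let $U$ be uniform on $[0,\mu_j/2]$ with probability proportional to $\mu_j^{-\alpha}$. Let $X$ be $U$ plus an independent standard normal variable. Then $\mathrm E|X|^q<\infty$.

Take $n=n_j$ and $x\in[\mu/8,\mu/4]$, so that $f(x)\ge c\mu^{-\alpha-1}$. The squared Hermite coefficients of the normal density with mean $a$ and variance one are a constant times the Poisson probabilities with mean $a^2/2$. For $|a|\le\mu/2$ this mean is at most $(N+1)/4$, so the coefficients beyond $N$ have an exponentially small sum. The components of $U$ after the $j$th have total weight $O(e^{-\alpha\mu})$. Hence $\mathrm E\hat f(x)-f(x)=O(e^{-c\mu})$.

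Apply Lemma 3 with $\Lambda=\mathbb R$. The $j$th component contributes $O(\mu^{-\alpha})$ to $V(x)$, by Lemma 2(ii). The earlier ones lie in $|y|\le\mu/16$ up to exponentially small probability, and contribute $O(\mu^{-2})$ by (5). Since $n$ is of order $\mu^{2s}$, w.h.p.
$$|\hat f-f|\le C(\mu^{-s-\alpha/2}+\mu^{-s-1}+\mu^{1-2s})\log n=o(\mu^{-\alpha-1})$$
on $[\mu/8,\mu/4]$, where we used $s\ge2$ and $\alpha<s$. So along the sequence $n_j$ this interval contains no zero w.h.p. ∎

## 6. Nearest pole

For a normal density most poles lie far from the data. We now show that the nearest ones do not.

THEOREM 5. *Let $X$ be normal with mean $a$ and variance $\sigma^2$, and let $\sigma R_n$ be the distance from $a$ to the nearest real pole of the Hermite estimate. If $N/\log n\to\infty$ and $N(\log n)^3/n\to0$, then for every real $t$*
$$\mathrm P\{R_n^2\le\log n+\log\log n+\log(\pi/2)+t\}\to\exp(-e^{-t}).$$

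PROOF. Write $x^*=(x-a)/\sigma$, $L=(\log n)^{1/2}$ and $\rho=1/(Ln^{1/2})$. The assumptions say that $L=o(\mu)$ and $\mu L^2/n=o(\rho)$.

The Hermite coefficients $b_k$ of $f$ satisfy
$$\sum_k\frac{b_kz^k}{(k!)^{1/2}}=\pi^{-1/4}\int f(y)e^{-y^2/2+\sqrt2yz-z^2/2}dy=C\exp\Big\{\frac{\sigma^2-1}{\sigma^2+1}\,\frac{z^2}2+c_1z\Big\}$$
with a real constant $c_1$. Cauchy's estimate on $|z|=k^{1/2}$ gives $|b_k|\le Ce^{-ck}$. So $\mathrm E\hat f-f=o(\rho)$ uniformly.

Let $|x^*|\le2L$. We split the integral $V(x)$ of Lemma 3 into three parts. For $|y-x|\le1/L$ we have $f(y)\le Cf(x)$. For the other $|y|\le\mu/2$ we have $|d_N(x,y)|\le C/|x-y|$. The remaining $y$ have probability $O(e^{-cN})$. Hence
$$V(x)\le C\mu f(x)+CL\sup_\Lambda f+n^{-1},$$
and w.h.p., uniformly for $|x^*|\le2L$,
$$|\Delta(x)|\le o(f(x)+\rho)+C(L^3n^{-1}\sup\nolimits_\Lambda f)^{1/2}.\tag9$$
With $\Lambda=\mathbb R$, this shows that w.h.p. $\hat f>0$ on $|x^*|\le L/2$, where $f\ge cn^{-1/8}$.

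For $L/2\le|x^*|\le2L$ take $\Lambda=\{|y^*|>L/4\}$. Then (9) gives $\Delta=o(f+\rho)$. By (5) and the geometric series, the centered contribution of the other observations is
$$\frac{A(x)}{\pi\sigma x^*n^{1/2}}\operatorname{Im}\Big\{e^{i\phi(x)}\sum_{k\ge0}\frac{\xi_k}{(x^*)^k}\Big\},$$
where $\xi_k$ is $n^{-1/2}$ times the centered sum of the variables
$$\mathbf 1\{|X_j^*|\le L/4\}\,(X_j^*)^kA(X_j)e^{-i\phi(X_j)}.$$
For $k\ge1$ we have $\mathrm E|\xi_k|\le C(L/4)^{k-1}$, so these terms of the series sum to $O_P(1/L)$ uniformly in $x$. For $k=0$ the variables are bounded and, by Lemma 2, converge in law to the uniform distribution on the unit circle. By the central limit theorem $\xi_0$ is asymptotically standard complex normal. Thus $|\xi_0|^2$ is asymptotically exponential with mean one.

Put $F(r)=(\pi n/2)^{1/2}re^{-r^2/2}$. We have shown that, uniformly for $L/2\le|x^*|\le2L$,
$$\pi\sigma|x^*|n^{1/2}\hat f(x)=(1+o_P(1))F(|x^*|)\pm|\xi_0|\sin(\phi(x)+\arg\xi_0)+o_P(1),$$
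where the sign is that of $x^*$.

Let $r_t^2=\log n+\log\log n+\log(\pi/2)+t$. The function $F$ decreases for $r>1$, and $F(r_t+O(1/\mu))\to e^{-t/2}$ because $L=o(\mu)$. The sine runs through a full period over a distance $O(1/\mu)$. Therefore, for any $\varepsilon>0$ and outside an event of probability $o(1)$, the inequality $|\xi_0|<e^{-t/2}-\varepsilon$ implies $R_n>r_t$, and $|\xi_0|>e^{-t/2}+\varepsilon$ implies $R_n\le r_t$. Since $\mathrm P\{|\xi_0|^2>e^{-t}\}\to\exp(-e^{-t})$, the theorem follows. ∎

The normalization does not involve $N$, so no choice of $N$ in this range moves the nearest pole to first order. The sample extends to about $(2\log n)^{1/2}$ standard deviations, and $n^{1/2+o(1)}$ observations lie farther from the mean than that pole.

## 7. Conclusion

The poles determine whether the integrated squared error
$$\mathcal I_n=\int(\hat m(x)-m(x))^2f(x)dx$$
can tend to zero.

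COROLLARY. *Let $Y$ be bounded, with no atoms given $X$.*

(i) *Under the assumptions of Theorem 3, the Fourier estimate has $\mathcal I_n\to0$ in probability if $\beta>1$, and $\mathcal I_n=\infty$ w.h.p. if $\beta<1$.*

(ii) *If $f$ is continuous and positive on the real line, $N/\log n\to\infty$ and (6) holds, then the Hermite estimate has $\mathcal I_n=\infty$ w.h.p.*

PROOF. Since $m$ is bounded, a real pole at which $f$ is continuous and positive makes $\mathcal I_n$ infinite. Theorems 3 and 4 provide such poles. If $\beta>1$, put $g=mf$ and write
$$\hat m-m=\{(\hat g-g)-m(\hat f-f)\}/\hat f .$$
The denominator exceeds $\varepsilon$ everywhere w.h.p. The mean integrated square of the numerator tends to zero by Parseval's formula and (2). ∎

The Corollary in Section 7 of [10] asserts $\mathcal I_n\to0$ under conditions that admit a uniform density with $N\sim n/\log n$ in the Fourier case, and a normal density with $N\sim n^{1/2}$ in the Hermite case. In both examples $\mathcal I_n=\infty$ w.h.p. The dominated convergence argument given there needs a bound on $\hat m$, and with a signed kernel a bound on $Y$ does not supply one.
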